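# The H-Measure: a Minimax Optimal Monotone Measure for Choosing Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Huang and Zhang argued that AUC should replace accuracy, and that optimizing a better measure can improve accuracy itself. In this paper, we determine how well the best monotone measure can do. A measure chooses among $K$ two-class classifiers from their ranked lists on $n$ testing examples, and one of the candidates ranks examples by their true class probability. The regret is the excess misclassification cost of the chosen classifier at its best threshold, averaged over a cost density that is bounded above, and bounded below on $[1/4,3/4]$. We prove that the smallest worst-case regret of any monotone measure is, up to constant factors,
$$\min\{1,\ (\log K)^{1/4}n^{-3/4}+(\log K)/n\},$$
and that Hand's H-measure attains it. The lower bound holds even for measures that are told the true cost. For two candidates, the exact orders are $n^{-1/4}$ for AUC, $n^{-2/3}$ for accuracy at the true cost, and $n^{-3/4}$ for the H-measure. No smoothness or margin condition is assumed.

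## 1 Introduction

An evaluation measure is mostly used to choose: several classifiers rank the same examples, and the one with the highest value is kept. Ling, Huang and Zhang [Ling *et al.*, 2003] asked how one measure can be shown to be better than another. They counted pairs of ranked lists, and found that AUC usually agrees with accuracy and has fewer ties. Their main motivation was a stronger, experimental claim: a classifier optimized for a good ranking measure can be more *accurate* than one optimized for accuracy.

This claim has remained in dispute. Rosset [2004] showed that AUC can be preferable for selecting a model of low error rate, while the experiments of [Huang *et al.*, 2008] favoured selecting by the goal measure itself. Cortes and Mohri [2003] computed how much AUC varies at a fixed error rate. Hand [2009] objected that AUC weighs costs differently for different classifiers and proposed the H-measure instead, but Berrar [2014] found AUC more robust to noise in experiments.

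Existing theory studies particular measures. For smooth linear models, maximizing accuracy estimates the coefficients at rate $n^{-1/3}$ [Kim and Pollard, 1990], and maximizing AUC does so at rate $n^{-1/2}$ [Sherman, 1993]. For uniform costs, the H-measure is equivalent to the Brier score after isotonic calibration [Hernández-Orallo *et al.*, 2011]. The standard analysis of isotonic least squares [Zhang, 2002; Balabdaoui *et al.*, 2019] then gives a regret of order $n^{-2/3}$, which shows no advantage over accuracy. We know of no earlier work that identifies the best rate attainable by a monotone measure.

We compare measures by the worst-case regret of the classifiers they choose, averaged over costs, when one candidate ranks optimally. There are three conclusions. First, the claim of Ling *et al.* is true for a suitable measure: the H-measure beats accuracy by a power of $n$, although accuracy is told the true cost and the H-measure is not. Second, AUC is not such a measure, since its worst case is much worse than that of accuracy. Third, no monotone measure improves on the H-measure by more than a constant factor, for any $n$ and any number of candidates.

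## 2 Criteria for Comparing Measures by the Classifiers They Choose

### 2.1 AUC, Accuracy and the H-Measure

Examples $(X,Y)$ are drawn independently, with $Y\in\{0,1\}$ and $\eta(x)=P(Y=1\mid X=x)$. A *classifier* is a scoring function $f$ such that $f(X)$ has no atoms. Ties in scores are broken by random numbers attached to the examples, which we regard as part of $X$. The *ranked list* $y\in\{0,1\}^n$ of $f$ gives the testing labels in order of increasing score. A *measure* is a real function of the ranked list.

Let a false positive cost $c$ and a false negative cost $1-c$. The cheapest cut of the list costs $(1-c)\sum y_i-A_c(y)$, where
$$A_c(y)=\max_{0\le t\le n}\sum_{i>t}(y_i-c). \tag{1}$$
We call $A_c$ the *accuracy at cost $c$*. For a probability density $w$ on $[0,1]$, let
$$H(y)=\int_0^1A_c(y)\,w(c)\,dc .$$
On a given testing set, Hand's H-measure is an increasing affine function of $H$.

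Throughout, we assume that $w\le\bar w$ on $[0,1]$ and $w\ge1/\bar w$ on $[1/4,3/4]$, for some constant $\bar w$. This covers the uniform density and the default Beta densities of [Hand, 2009; Hand and Anagnostopoulos, 2014]. The letter $C$ denotes positive constants that depend only on $\bar w$.

Table 1 shows that the three measures can disagree. Which one should we follow?

| Ranked list | AUC | Best accuracy | $H$ (uniform $w$) |
|---|---|---|---|
| $+----+++$ | 12/16 | 7/8 | 8/5 |
| $--+-+-++$ | 13/16 | 6/8 | 3/2 |

Table 1: AUC chooses the second classifier, and the other two measures choose the first.

### 2.2 Monotone Measures and Their Regret

**Definition 1 (Monotone measure)** *A measure is monotone if exchanging a positive example with a negative example ranked above it never lowers its value.*

This is a minimal form of consistency with accuracy. It says that a list which is at least as accurate at every cutoff must not be rated lower. AUC, partial AUC, average precision, the F-measure at a fixed cutoff, $A_c$ and $H$ are all monotone.

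**Definition 2 (Regret of a classifier)** *The regret of $f$ at cost $c$, and its average regret, are*
$$r_c(f)=\inf_t E\big[(\eta-c)_+1\{f\le t\}+(c-\eta)_+1\{f>t\}\big],\qquad R(f)=\int r_c(f)w(c)\,dc .$$
*We call $f$ optimal if $\eta$ is a nondecreasing function of $f$.*

Thus $r_c(f)$ is the expected cost of $f$ at its best threshold minus the Bayes cost. It is the loss that no later recalibration can repair. The separate cost of estimating a threshold is not included.

**Definition 3 (Regret of a measure)** *Let $M=(M_c)$ be a measure that may depend on the cost. Let $\hat f_c$ be the candidate with the largest value of $M_c$ on $n$ examples, with ties broken uniformly at random. Then*
$$\mathrm{Reg}_{n,K}(M)=\sup E\int r_c(\hat f_c)\,w(c)\,dc ,$$
*where the supremum is over all distributions and all sets of at most $K$ candidates that contain an optimal classifier.*

An optimal classifier has the highest true ROC curve, so the population versions of AUC, accuracy and $H$ all agree that it is best. Definition 3 asks how much is lost when a measure fails to recognize it from a sample.

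### 2.3 The Best Monotone Measure

**Theorem 1** *For $n,K\ge2$, let $\epsilon(n,K)=\min\{1,(\log K)^{1/4}n^{-3/4}+(\log K)/n\}$. Then $\mathrm{Reg}_{n,K}(H)\le C\epsilon(n,K)$. If every $M_c$ is monotone, then $\mathrm{Reg}_{n,K}(M)\ge\epsilon(n,K)/C$.*

**Theorem 2** *As $n\to\infty$, $\mathrm{Reg}_{n,2}(\mathrm{AUC})$ has exact order $n^{-1/4}$. For accuracy $A=(A_c)$, $\mathrm{Reg}_{n,2}(A)$ has exact order $n^{-2/3}$.*

The upper bound for $H$ also applies to training over an infinite family.

**Theorem 3** *Let a family $\mathcal F$ of classifiers order any $2n$ examples in at most $K$ ways, where $n\ge2$. Let $\hat f$ be a measurable maximizer of $H$ over $\mathcal F$, and let $L=\log(20K/\delta)$ with $0<\delta<1$.*

*(a) If $\mathcal F$ contains an optimal classifier, then with probability at least $1-\delta$,*
$$R(\hat f)\le C\big(L^{1/4}n^{-3/4}+L/n\big).$$

*(b) If $w\ge1/\bar w$ on all of $[0,1]$, the same bound holds without an optimal classifier, with $L$ replaced by $L+n\inf_{\mathcal F}R$.*

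For example, nonzero linear scores of an $X$ with a density on $\mathbb R^d$ have $K\le(Cn)^{2d}$. For uniform $w$, $\hat f$ is then the least squares index estimator of the monotone single index model.

## 3 Hard Cases for AUC and Accuracy

Our main lower bounds use *staircases*. An instance consists of a uniform *cell* $j\in\{1,\dots,k\}$, a uniform *position* $z\in[0,1]$, and some independent random numbers. Put
$$q_j=\frac14+\frac{2j-1}{4k},\qquad s_\tau(z)=\tau-1\{z\le\tau\}.$$
In a *flat* cell, $\eta=q_j$. In a cell with a *step* of height $a$ at $\tau$, $\eta=q_j+as_\tau(z)$. In both cases $\eta$ averages to $q_j$ over the cell. Our steps will be small enough that the score $j+z$ is optimal.

Other classifiers use the random numbers to alter the position, in two ways.

- A *shuffle* redraws it uniformly on its own side of $\tau$, or in the whole cell if the cell is flat.
- A *blur* redraws it uniformly in the *window* $[\tau-u,\tau+u]$, if it lies there.

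A shuffle causes no regret. If a step from $\eta_-$ to $\eta_+$ is blurred, then
$$r_c=(u/k)\min(c-\eta_-,\ \eta_+-c)\qquad\text{for }\eta_-\le c\le\eta_+ . \tag{2}$$

**The lower bound for AUC.** Let $f^*$ be optimal. AUC prefers $f$ to $f^*$ exactly when
$$U=\frac1{n(n-1)}\sum_{i\ne i'}Y_i(1-Y_{i'})\big[1\{f(X_i)<f(X_{i'})\}-1\{f^*(X_i)<f^*(X_{i'})\}\big]$$
is negative. This U-statistic has variance $O(1/n)$ and mean
$$\Delta(f)=E\big[(\eta(X)-\eta(X'))_+1\{f(X)<f(X')\}\big]. \tag{3}$$
Take $k=1$ and $a=\tau=1/2$. Let $f$ shuffle and then blur with $u=n^{-1/4}$. Then $R(f)\ge u/C$ by (2), whereas $\Delta(f)=u^2/4=n^{-1/2}/4$.

By the central limit theorem for U-statistics, $\sqrt n(U-\Delta)$ is asymptotically normal. Its limiting variance is the one for $u=0$. This is positive, because a positive example receives independent positions on its side under $f$ and $f^*$. Hence $P(U<0)$ has a positive limit, and $\mathrm{Reg}_{n,2}(\mathrm{AUC})\ge n^{-1/4}/C$ for large $n$.

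**The lower bound for accuracy.** Fix a small $\varepsilon>0$, and take $k=\lfloor\varepsilon n^{1/3}\rfloor$ and $a=\varepsilon n^{-1/3}$. Give every cell a step at $1/2$, and let $f$ blur every cell with $u=1/2$. If $|c-q_j|\le a/4$, then $r_c(f)\ge a/(8k)$.

Fix such a $c$, and replace $\eta$ by $c$ on cell $j$. By Pinsker's inequality, this changes the law of the sample by at most $Ca\sqrt{n/k}\le C\sqrt\varepsilon$ in total variation. The two orderings of cell $j$ are now exchangeable. So with probability at least $1/2$, the best cut of $f$ within that cell is at least as good as that of $f^*$.

For $f^*$, Donsker's theorem shows that the best cut within the cell beats both ends of the cell by order $\sqrt{n/k}\approx\varepsilon^{-1/2}n^{1/3}$. Moving outwards from either end, the sum in (1) is a walk with bounded steps and drift at most $-1/(4k)$. Its expected maximal gain is therefore at most $Ck\le C\varepsilon n^{1/3}$. For small $\varepsilon$ and large $n$, the best cut of $f^*$ thus lies in cell $j$ with probability at least $0.9$.

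Under the original law, accuracy therefore rates $f$ at least as highly as $f^*$ with probability at least $1/4$. The costs concerned have total length $ka/2$. This gives $\mathrm{Reg}_{n,2}(A)\ge a^2/C$, which is of order $n^{-2/3}$.

## 4 Formal Proof

### 4.1 Upper Bounds for AUC and Accuracy

Put $\kappa=n^{1/3}$, and extend $A_c$ and $H$ to $\mathbb R^n$ by the same formulas. In Lemmas 1, 4 and 5 the instances are fixed and only the labels are random.

Let $p_1\le\dots\le p_n$ be the values of $\eta$ on the instances, and let $\mu$ list the same values in the order of some classifier. Let $Y^p$ and $Y^\mu$ be the same labels in these two orders. Define the sample regrets
$$d_c=A_c(p)-A_c(\mu)=\min_t\Big[\sum_{i\le t}(\mu_i-c)_++\sum_{i>t}(c-\mu_i)_+\Big],\qquad \rho=\int d_c\,w(c)\,dc .$$
Let $N_c=\#\{i:|p_i-c|\le1/\kappa\}$, so that $\int N_c\,dc\le2\kappa^2$.

**Lemma 1** *Let $A_c^*=\sum_{i:p_i>c}(Y_i^p-c)$. There are random variables $\xi_c\ge0$ with $\int E\xi_c\,w(c)\,dc\le C\kappa$ and*
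$$A_c(Y^\mu)\le A_c^*-d_c/2+\xi_c .$$
*In particular, $EH(Y^\mu)\le H(p)+C\kappa$.*

**Proof:** The value of cut $t$, minus $A_c^*$, equals
$$\sum_{i\le t,\ \mu_i>c}(c-Y_i^\mu)+\sum_{i>t,\ \mu_i\le c}(Y_i^\mu-c).$$
Term $i$ has mean $-|\mu_i-c|$. Centre each term and subtract $1/(8\kappa)$ from it. By Hoeffding's lemma and the maximal inequality for supermartingales, the maximum over $t$ of each resulting sum exceeds $\kappa x$ with probability at most $e^{-x}$.

Let $\xi_c$ be the sum of these two maxima and $N_c/(8\kappa)$. The inequality follows because $1/(8\kappa)\le|\mu_i-c|/2$ for all but at most $N_c$ indices. Finally, $EA_c^*=A_c(p)$. □

**Lemma 2** *Let $(T_i,\pi_i)\in\mathbb R\times[0,1]$, $i\le n$, be independent pairs. Put $\alpha(t)=\sum(\pi_i-c)_+1\{T_i\le t\}$ and $\beta(t)=\sum(c-\pi_i)_+1\{T_i>t\}$. If $d=\inf_t(\alpha+\beta)$ and $D=\inf_tE(\alpha+\beta)$, then $Ee^{D/4-d}\le2$.*

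**Proof:** Let $\mathcal T=\{t:E\alpha(t)\ge D/2\}$. Outside $\mathcal T$ we have $E\beta(t)\ge D/2$, and $d\ge\min(\inf_{\mathcal T}\alpha,\inf_{\mathcal T^c}\beta)$. The terms of $\alpha$ increase with $t$ and those of $\beta$ decrease. So each infimum over a nonempty set is a sum of independent $[0,1]$ variables with total mean at least $D/2$. Now use $e^{-x}\le1-x/2$ on $[0,1]$. □

**Proof of Theorem 2:** The lower bounds were proved in Section 3. Let the candidates be $f$ and an optimal $f^*$.

If $A_c$ chooses $f$, then $A_c(Y^\mu)\ge A_c(Y^p)\ge A_c^*$, so $d_c\le2\xi_c$. Lemma 2 gives $E(nr_c(f)/4-d_c)_+\le2$. Hence
$$nr_c(f)\,P(A_c\text{ chooses }f)\le8E\xi_c+8 .$$
Integrating over $c$ bounds the regret by $C\kappa/n=Cn^{-2/3}$.

For AUC we use a square-root regret transfer, as in [Narasimhan and Agarwal, 2013]. Choose $t\in[-\infty,\infty]$ so that the two terms in $r_c(f)$ have equal expectations. Each is then at least $r_c(f)/2$. Since $\eta-\eta'\ge(\eta-c)(c-\eta')$ for $\eta>c>\eta'$, (3) gives $\Delta(f)\ge r_c(f)^2/4$ for all $c$. By Chebyshev's inequality, the expected regret is at most
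$$R(f)\min\{1,\ C/(nR(f)^4)\}\le Cn^{-1/4}.\qquad□$$

### 4.2 The Upper Bound for the H-Measure

Because it optimizes its cuts, $H$ can overrate a list by order $\kappa$. We show that a worse ranking cannot profit from this on average, and that the fluctuations have only order $\sqrt\kappa$ when $\rho\le\kappa$. Lemma 3 measures the effect of flattening the top of a drift.

**Lemma 3** *Let $B$ be a Brownian motion on a compact interval $J$ of positive length. Let $g$ be continuous and convex on $J$, with minimum $0$. Put $I_h=\{g\le h\}$, and suppose that $|I_h|\le h^2$ for all $h\ge s>0$. Then for $x\ge0$,*
$$E\max_J(B-g)-E\max_J\big(B-\max(g,x)\big)\ge\frac{x^2}{C(x+s)} .$$

**Proof:** Fix $0<y\le x$. Write $I_y=[\alpha,\beta]$, $\ell=\beta-\alpha$, $h=\max(y,s)$ and $N=|I_h|$. The length of a sublevel set is a concave function of the level. Hence $\ell/N\ge y/h$ and $|I_{2h}|\le2N$. By convexity and $h\ge\sqrt N$, we have $g-y\ge v/(2\sqrt N)$ at every point of $J$ at distance $v\ge2N$ from $I_y$.

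For a standard Brownian motion $B'$ and $0<z\le1$,
$$P\big(B'(v)\le z+\tfrac v2\,1\{v\ge2\}\text{ for all }v\ge0\big)\ge z/C. \tag{4}$$
Indeed, by reflection, $B'$ stays below $z$ up to time 2 and has $B'(2)\le0$ with probability $P(0\le B'(2)\le2z)$. Its later increments then stay below $v/2$ with probability $1-e^{-1}$.

Consider three independent events:

- $\max_{I_y}B>\max(B(\alpha),B(\beta))+\sqrt\ell$;
- $B-g\le B(\beta)-y+\sqrt\ell$ to the right of $\beta$;
- $B-g\le B(\alpha)-y+\sqrt\ell$ to the left of $\alpha$.

The first has a fixed positive probability, by scaling. Each of the others has probability at least $\sqrt{\ell/N}/C$, by (4). So all three hold with probability at least $y/(C(x+s))$.

The function $y\mapsto\max_J(B-\max(g,y))$ is nonincreasing and Lipschitz. When the three events hold, its right derivative at $y$ is $-1$. Integrating over $0<y\le x$ proves the lemma. □

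Let $G=EH(Y^p)-EH(Y^\mu)$.

**Lemma 4** *For $L\ge1$, with probability at least $1-10e^{-L}$,*
$$|H(Y^p)-H(Y^\mu)-G|\le C\big(\sqrt{L(\kappa+\rho)}+L\big).$$

**Proof:** Let $\Pi v$ be the Euclidean projection of $v$ onto the nondecreasing vectors. The set $\{i:(\Pi v)_i>c\}$ is a maximizing cut in (1), by the convex minorant description of $\Pi v$ [Robertson *et al.*, 1988]. Let $\Phi$ be the distribution function of $w$, applied coordinatewise. Then $\Phi(\Pi v)$ is a subgradient of the convex function $H$ at $v$. It is $\bar w$-Lipschitz in $v$, so it is the gradient. With $\psi=\Pi\mu$ we also obtain
$$\rho=\sum_i\int_{\psi_i}^{\mu_i}(\mu_i-c)w(c)\,dc\ \ge\ \frac{\|\Phi(\mu)-\Phi(\psi)\|^2}{2\bar w}. \tag{5}$$

For $v\in\{p,\mu\}$, let $Q_v(y)=H(y)-H(v)-\langle\nabla H(v),y-v\rangle$. This function is nonnegative and convex, with a $\bar w$-Lipschitz gradient. Therefore
$$\|\nabla Q_v\|^2\le2\bar wQ_v. \tag{6}$$
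So $\sqrt{Q_v}$ is Lipschitz and has convex sublevel sets.

A 1-Lipschitz function of independent $[0,1]$ variables with convex sublevel sets differs from its median by more than $x$ with probability at most $4e^{-x^2/4}$ [Talagrand, 1995]. Squaring, we get with probability at least $1-4e^{-L}$
$$|Q_v(Y^v)-EQ_v(Y^v)|\le C\big(\sqrt{L\,EQ_v(Y^v)}+L\big).$$
By Lemma 1, $EQ_p(Y^p)\le C\kappa$ and $EQ_\mu(Y^\mu)\le\rho+C\kappa$.

It remains to compare the linear terms. The two lists contain the same labels, so $\langle\Phi(p),Y^p-p\rangle=\langle\Phi(\mu),Y^\mu-\mu\rangle$. The linear terms therefore differ by $\langle\Phi(\mu)-\Phi(\psi),Y^\mu-\mu\rangle$. By (5) and Hoeffding's inequality, this is at most $C\sqrt{L\rho}$ in absolute value, with probability at least $1-2e^{-L}$. □

**Lemma 5** *(a) $G\ge\rho^2/(C(\rho+\kappa))-C\log n$.*

*(b) If $w\ge1/\bar w$ on $[0,1]$, then $G\le C(\rho+\sqrt{\kappa\rho}+\log n)$.*

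**Proof:** By continuity we may assume that $0<p_i<1$. Put
$$S_t(v)=\sum_{i>t}v_i,\qquad V_t(v)=\sum_{i>t}v_i(1-v_i),\qquad D_t=S_t(p)-S_t(\mu).$$
After sorting, the last $n-t$ entries of $\mu$ are termwise at most those of $p$. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,
$$|V_t(p)-V_t(\mu)|\le D_t. \tag{7}$$

We use two facts. First, $n$ independent centred variables bounded by 1 can be coupled with independent centred Gaussians of the same variances so that the largest difference $\zeta$ of partial sums satisfies $Ee^{\zeta/C}\le1+n$ [Sakhanenko, 1985]. Inside an expected maximum, we may thus replace $S_t(Y^v)$ by $S_t(v)+B(V_t(v))$, with error at most $C\log n$.

Second, the variable
$$\Omega=\sup_{x,x'\in[0,n]}\big(|B(x)-B(x')|-|x-x'|/2\big)$$
has $E\Omega\le C\log n$. This follows from $P(|B(m)|>m/2+z)\le2e^{-z}$, a union bound over pairs of integers, and the Gaussian tail of the oscillation on a unit interval.

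(a) Fix $c$, and let $g_t=A_c(p)-S_t(p)+c(n-t)\ge0$. Then $d_c=\min_t(g_t+D_t)$, so $g_t+D_t/2\ge\max(g_t,d_c/2)$. The two facts and (7) give
$$EA_c(Y^p)\ge A_c(p)+E\max_t\big[B(V_t(p))-g_t\big]-C\log n,$$
$$EA_c(Y^\mu)\le A_c(p)+E\max_t\big[B(V_t(p))-\max(g_t,d_c/2)\big]-C\log n .$$

Interpolate $g(V_t(p))=g_t$ linearly on $J=[0,V_0(p)]$. The piece that belongs to $p_t$ has length at most $1/4$ and slope
$$\frac{c-p_t}{p_t(1-p_t)}=\frac c{p_t}-\frac{1-c}{1-p_t}.$$
This slope decreases in $p_t$, and $p_t$ decreases along $J$. So $g$ is convex. Passing from the points $V_t(p)$ to all of $J$ raises the first maximum by at most $\Omega+1$, and cannot lower the second.

All but $N_c$ pieces have slope at least $4/\kappa$ in absolute value. Hence $|I_h|\le N_c/4+h\kappa/2$, and Lemma 3 applies with $s=\sqrt{N_c}+\kappa$. We get
$$EA_c(Y^p)-EA_c(Y^\mu)\ge\frac{d_c^2}{C(d_c+\sqrt{N_c}+\kappa)}-C\log n .$$
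Integrate against $w$, and use the Cauchy–Schwarz inequality and $\int\sqrt{N_c}\,w(c)\,dc\le C\kappa$.

(b) The same two facts give
$$EA_c(Y^\mu)\ge E\max_t\big[S_t(Y^p)-c(n-t)-\tfrac32D_t\big]-C\log n .$$
Evaluate the right side at the cut $\{i:(\Pi Y^p)_i>c\}$ and integrate. This yields
$$G\le\tfrac32E\langle\nabla H(Y^p),p-\mu\rangle+C\log n .$$
By (6), $E\|\nabla H(Y^p)-\Phi(p)\|\le C\sqrt\kappa$. If $\phi'=\Phi$, then $\sum\phi(\mu_i)=\sum\phi(p_i)$, so Taylor's theorem gives $\langle\Phi(p),p-\mu\rangle\le\bar w\|p-\mu\|^2/2$.

Finally, $\|p-\psi\|\le\|\mu-\psi\|$ by the rearrangement inequality, and $\|\mu-\psi\|^2\le2\bar w\rho$ by the identity in (5). Thus $\|p-\mu\|^2\le C\rho$, and (b) follows. □

**Proof of Theorem 3:** Write $\rho(f;\mathbf x)$ for the sample regret of $f$ on the instances $\mathbf x$, and put $\hat\rho=\rho(\hat f;\mathbf x)$. With probability at least $1-10Ke^{-L}$, Lemma 4 holds for all orders induced by $\mathcal F$. Let $\hat\mu$ correspond to $\hat f$.

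In case (a), put $L'=L$. We have $H(Y^{\hat\mu})\ge H(Y^p)$.

In case (b), fix $f_0\in\mathcal F$ with $R(f_0)\le\inf_{\mathcal F}R+1/n$, and put $L'=L+nR(f_0)$. The sample regret of $f_0$ is at most its loss at any fixed threshold, so $Ee^{d_c-2nr_c(f_0)}\le1$. By Jensen's and Markov's inequalities, $\rho(f_0;\mathbf x)\le2L'$ with probability at least $1-e^{-L}$. Lemmas 4 and 5(b), applied to $f_0$, then give $H(Y^{\hat\mu})\ge H(Y^p)-C(\sqrt{\kappa L'}+L')$.

In both cases, Lemmas 4 and 5(a) and the bound $\log n\le C\sqrt\kappa$ give
$$\frac{\hat\rho^2}{\hat\rho+\kappa}\le C\big(\sqrt{L'(\kappa+\hat\rho)}+L'\big).$$
Considering $\hat\rho\ge\kappa$ and $\hat\rho<\kappa$ separately, we obtain
$$\hat\rho\le C\big((nL')^{1/4}+L'\big). \tag{8}$$

We pass to the true regret by symmetrization. Let $\mathbf x'$ be $n$ fresh instances. By Lemma 2 and Jensen's inequality over $c$, given the original sample,
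$$\rho(\hat f;\mathbf x')\ge nR(\hat f)/4-2$$
with probability at least $1/2$.

Next condition on the unordered pairs $\{x_i,x_i'\}$. Each $x_i$ is then an independent uniform choice from its pair, and there are at most $K$ orders of the $2n$ instances. Apply Lemma 2 with $T_i$ the rank of $x_i$ among them. By Jensen's inequality and a union bound, with probability at least $1-2Ke^{-L}$, every $f\in\mathcal F$ satisfies
$$\rho(f;\mathbf x)\ge\rho(f;\mathbf x\cup\mathbf x')/8-L\ge\rho(f;\mathbf x')/8-L .$$
Hence $\hat\rho\ge nR(\hat f)/32-L-1$ with probability at least $1-4Ke^{-L}$. Together with (8), this proves the theorem. □

### 4.3 The Lower Bound for Every Monotone Measure

We hide the steps of a staircase at random places. Lemma 6 shows that shuffling changes every function of the list appreciably. Lemma 7 shows that blurring lowers every monotone function only slightly. The blur is therefore lost in the noise of the shuffle.

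Take $k=\lceil n^{1/3}\rceil$, $a=1/(4k)$ and $0<u\le1/12$. Independently, each cell is flat, of type I, or of type II, with probability $1/3$ each. A cell of type I or II has a step at a uniform point $\tau\in[1/3,2/3]$. To *spoil* a cell, we shuffle it if it is flat, shuffle and then blur it if it is of type I, and only blur it if it is of type II.

The cells and labels of the examples are independent of the random staircase, because $\eta$ always averages to $q_j$. We condition on them, and suppose that no cell contains more than $2n/k$ examples. This event has positive probability for each $n$, and its probability tends to 1. So it has probability at least $1/C$.

The cells are now independent. Consider a cell with $N$ examples, so that $Na^2\le1/8$. Let $E_0$ denote expectation under independent uniform positions, and let $E_\tau$ denote the average over $\tau$. Given a step at $\tau$, the positions are independent with densities $1+ab_is_\tau$. Here $b_i=1/q_j$ for a positive example and $b_i=-1/(1-q_j)$ for a negative one, so $|b_i|\le4$. Their joint density $\Lambda_\tau$ satisfies
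$$e^{W_\tau}/C\le\Lambda_\tau\le e^{W_\tau},\qquad\text{where } W_t=a\sum_ib_is_t(z_i). \tag{9}$$

The *skeleton* $\Sigma_j$ of a cell records its type and its step. For type I it also records the side of every example, and for type II it records all the true positions. Given the skeleton, the true and spoiled positions are independent.

**Lemma 6** *Every bounded function $\varphi$ of the true positions in cell $j$ satisfies $\mathrm{Var}\,\varphi\le C\,E\,\mathrm{Var}(\varphi\mid\Sigma_j)$.*

**Proof:** Assume that $E_0\varphi=0$. Let $P_\tau$ be conditional expectation under $E_0$, given the sides of $\tau$ on which the examples lie. Put $\varphi_\tau=P_\tau\varphi$ and $\chi_\tau=\varphi-\varphi_\tau$, and let
$$T=E_\tau E_0[e^{W_\tau}\varphi_\tau^2],\qquad T'=E_\tau E_0[e^{W_\tau}\chi_\tau^2].$$
Both $\Lambda_\tau$ and $W_\tau$ depend only on the sides. By (9),
$$\mathrm{Var}\,\varphi\le C(E_0\varphi^2+T+T'),\qquad E_0\varphi^2+T'\le C\,E\,\mathrm{Var}(\varphi\mid\Sigma_j).$$
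So it suffices to prove that $T\le C(E_0\varphi^2+T')$.

Let $\tau,\tau'\in[1/3,2/3]$ be at distance $\delta\le1/6$. Direct calculation gives $P_\tau W_{\tau'}=\beta W_\tau$, where $\beta=\tau'/\tau$ if $\tau'<\tau$ and $\beta=(1-\tau')/(1-\tau)$ otherwise. With Hoeffding's lemma, this gives
$$W_{\tau'}=\beta W_\tau+\xi,\qquad1-3\delta\le\beta\le1-\delta,\qquad P_\tau e^{4|\xi|}\le C. \tag{10}$$

Fix $\lambda\ge1$; the constants below do not depend on it. For each integer $m$ with $\delta=\lambda2^{-m}\le1/6$, let $\tau'=\tau+\delta$ if $\tau\le1/2$, and $\tau'=\tau-\delta$ otherwise. Let $F_m$ be the event $2^m<W_\tau\le2^{m+1}$, and let $e_m(x)$ be the distance from $x$ to $(2^m,2^{m+1}]$. On $F_m$ we use the decomposition
$$\varphi_\tau=P_\tau\chi_{\tau'}+P_\tau\varphi_{\tau'} .$$

For the first term, put $\omega=e^{-2|W_\tau-W_{\tau'}|}$. By the Cauchy–Schwarz inequality, $(P_\tau\chi_{\tau'})^2\le P_\tau(\omega\chi_{\tau'}^2)P_\tau(1/\omega)$. On $F_m$, (10) gives $P_\tau(1/\omega)\le Ce^{12\lambda}$. Hence
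$$E_0\big[1_{F_m}e^{W_\tau}(P_\tau\chi_{\tau'})^2\big]\le Ce^{12\lambda}E_0\big[e^{W_{\tau'}-e_m(W_{\tau'})}\chi_{\tau'}^2\big]. \tag{11}$$

For the second term, use (10) in the other direction, as $W_\tau=\beta'W_{\tau'}+\xi'$. Then
$$W_\tau-W_{\tau'}=\xi'/\beta'-(1/\beta'-1)W_\tau,\qquad \delta\le1/\beta'-1\le6\delta .$$
On $F_m$, it follows that $W_\tau-W_{\tau'}\le2|\xi'|-\lambda$ and $e_m(W_{\tau'})\le2|\xi'|+12\lambda$. Apply Jensen's inequality to $P_\tau$, and then condition on the sides of $\tau'$. This gives
$$E_0\big[1_{F_m}e^{W_\tau}(P_\tau\varphi_{\tau'})^2\big]\le Ce^{-\lambda}E_0\big[e^{W_{\tau'}-(e_m(W_{\tau'})-12\lambda)_+}\varphi_{\tau'}^2\big]. \tag{12}$$

Now average (11) and (12) over $\tau$, and sum over $m$. For each $m$, the map $\tau\mapsto\tau'$ consists of two translations. For every $x$, we have $\sum_me^{-e_m(x)}\le C$ and $\sum_me^{-(e_m(x)-12\lambda)_+}\le C\lambda$. Outside all the events $F_m$, we have $W_\tau\le12\lambda$. Therefore
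$$T\le e^{12\lambda}E_0\varphi^2+Ce^{12\lambda}T'+C\lambda e^{-\lambda}T .$$
Choose the constant $\lambda$ so that the last coefficient is at most $1/2$. □

**Lemma 7** *Consider a set of cells with $N'$ examples in total. Let $h\in[0,1]$ be a function of their positions that is nondecreasing in each positive example and nonincreasing in each negative example. Then*
$$Eh(\text{true})-Eh(\text{spoiled})\le Cau^2\sqrt{N'} .$$

**Proof:** We differentiate along an interpolation, in the manner of the Margulis–Russo formula. Shuffling preserves the law of the positions. Blurring replaces $s_\tau$ in the densities by $\bar s_\tau=(s_{\tau-u}+s_{\tau+u})/2$. For $0\le\theta\le1$, let $E^\theta$ use $(1-\theta)s_\tau+\theta\bar s_\tau$ in every cell with a step.

The difference $\bar s_\tau-s_\tau$ is the derivative of the tent $t_\tau(z)=(u-|z-\tau|)_+/2$. Let $h_i$ be $h$ as a function of $z_i$ alone. By monotonicity and integration by parts,
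$$-\int h_i\,b_i(\bar s_\tau-s_\tau)\,dz=|b_i|\int t_\tau\,|dh_i|\ \ge0 .$$
Since this is nonnegative, we may replace the joint density of the other examples in the cell by an upper bound. For all $\tau$ and $\theta$, that density is at most
$$\Gamma_i=\exp\Big(\sup_{0\le t\le1}a\sum_{i'\ne i}b_{i'}s_t(z_{i'})\Big).$$

We can now average the tent over its hidden location. The function $E_\tau t_\tau$ vanishes outside $[1/4,3/4]$ and is at most $3u^2/2$, so $E_\tau t_\tau(z)\le8u^2z(1-z)$. With $\sigma_i=\mathrm{sign}\,b_i$, a second integration by parts gives
$$\int z(1-z)\,|dh_i|=\sigma_i\int(2z-1)h_i\,dz .$$
Let $\Theta_j=\sum_{i\text{ in cell }j}\Gamma_i\sigma_i(2z_i-1)$. A cell is flat with probability $1/3$, and its positions are then uniform. Hence
$$-\frac d{d\theta}E^\theta h\le Cau^2\,E^\theta\Big[h\sum_j1\{j\text{ is flat}\}\,\Theta_j\Big]. \tag{13}$$

The terms of the sum are independent. They have mean zero, because $\Gamma_i$ does not depend on $z_i$. Let $\Gamma=\exp(\sup_tW_t)$. Then $|\Gamma_i-\Gamma|\le Ca\Gamma$, and $E_0\Gamma^4\le C$ by the Dvoretzky–Kiefer–Wolfowitz inequality applied to each class. For a cell with $N$ examples, we thus have
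$$|\Theta_j|\le\Gamma\Big(\Big|\sum_i\sigma_i(2z_i-1)\Big|+CaN\Big),\qquad E_0\Theta_j^2\le CN .$$
Apply the Cauchy–Schwarz inequality to (13) and integrate over $\theta$. □

**Lemma 8** *Consider a group of consecutive cells with $N'$ examples, and condition one cell $j_0$ of the group to be of type II. There is an absolute constant $\gamma>0$ such that every monotone function $M'$ of the group's ranked list satisfies*
$$P\big(M'(\text{spoiled})\ge M'(\text{true})\big)\ge\gamma-C\big(au^2\sqrt{N'}+\sqrt u\big).$$

**Proof:** In cell $j_0$, condition on the step, on which examples lie outside the window, and on their positions. Let $F$ be the conditional distribution function of $M'(\text{true})$. With an independent uniform variable $\upsilon$, put
$$h=(1-\upsilon)F(M'-)+\upsilon F(M'),$$
where $F(x-)$ is the left limit. Let $h_0$ and $h_1$ be its values on the true and spoiled lists, with independent copies of $\upsilon$. Then $h_0$ is uniform on $[0,1]$. Moreover, $h_1>h_0$ implies $M'(\text{spoiled})\ge M'(\text{true})$.

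Let $\Sigma$ collect the skeletons of the other cells. The maximal correlation between two vectors made of independent pairs is the largest of the maximal correlations of the pairs [Witsenhausen, 1975]. The positions in the window of $j_0$ and the variable $\upsilon$ count as pairs with a constant skeleton. So Lemma 6 gives
$$E\,\mathrm{Var}(h_0\mid\Sigma)\ge\mathrm{Var}(h_0)/C=:2\gamma .$$

Given $\Sigma$, the variables $h_0$ and $h_1$ are independent. Let $h_0'$ be a further conditionally independent copy of $h_0$. Since $|h_0-h_0'|\ge(h_0-h_0')^2$,
$$E\min(h_0,h_0')=\tfrac12-\tfrac12E|h_0-h_0'|\le\tfrac12-2\gamma .$$
Also $h_1\le\min(h_0,h_0')+1\{h_1>h_0\}+1\{h_1>h_0'\}$. Therefore
$$Eh_1\le\tfrac12-2\gamma+2P(h_1>h_0). \tag{14}$$

It remains to bound $Eh_1$ from below. Suppose that $N_0$ examples lie in the window of $j_0$. Each true position there has density $1+O(a)$ relative to the uniform law. By Pinsker's inequality, blurring this window changes the law by at most $Ca\sqrt{N_0}$ in total variation. Lemma 7 handles the other cells, so
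$$Eh_1\ge\tfrac12-Ca\sqrt{N_0}-Cau^2\sqrt{N'} .$$
Combine this with (14) and remove the conditioning, using $a^2EN_0\le Cu$. □

**Proof of Theorem 1:** The upper bound follows by integrating the tail bound of Theorem 3(a), together with $R\le1$.

For the lower bound, let $m=\lfloor\log_2K\rfloor$, and suppose first that $m\le k$. Divide the cells into $m$ groups of consecutive cells, each with at most $2k/m$ cells. A group then has $N'\le4n/m$ examples. Take $u=\varepsilon(m/k)^{1/4}$. Then $au^2\sqrt{N'}\le\varepsilon^2$, so for a small constant $\varepsilon$ the probability in Lemma 8 is at least $\gamma/2$. The candidates are the $2^m$ classifiers that spoil some set of groups. The one that spoils nothing is optimal.

Fix a cell $j_0$ and a cost $c$ with $|c-q_{j_0}|\le a/6$. Condition on $j_0$ being of type II, and on everything outside its group. For each list of this group, consider the $2^{m-1}$ complete lists obtained by spoiling or not spoiling the other groups. Let $M'$ record the largest value of $M_c$ among them and the number of choices that attain it, ordered lexicographically. Then $M'$ is monotone and takes finitely many values, so Lemma 8 applies to it.

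When $M'(\text{spoiled})\ge M'(\text{true})$, at least half of the candidates that maximize $M_c$ spoil this group. By (2), each of those has $r_c\ge ua/(6k)$. Averaging over the random staircase, we get $Er_c(\hat f_c)\ge u/(Ck^2)$. As $j_0$ varies, these costs fill a subset of $[1/4,3/4]$ of length $1/12$. Some staircase is at least as hard as the average, so
$$\mathrm{Reg}_{n,K}(M)\ge u/(Ck^2)\ge m^{1/4}n^{-3/4}/C\qquad(m\le k). \tag{15}$$

The term $m/n$ comes from the standard argument of Assouad [Tsybakov, 2009]. Let $\alpha=\min(1,\sqrt{m/n})/10$, and take $m$ pairs of regions of equal probability. For $\sigma\in\{-1,1\}^m$, let $\eta$ equal $1/2+\sigma_l\alpha$ and $1/2-\sigma_l\alpha$ on the two regions of pair $l$. Let $f_\sigma$ rank the regions with $\eta>1/2$ on top, in random order within each half.

Suppose that $\sigma$ is true and that $\sigma'$ differs from it in $d$ places. Then $r_c(f_{\sigma'})\ge\alpha d/(4m)$ for $|c-1/2|\le\alpha/2$. Changing one sign gives a Kullback–Leibler divergence of at most $9n\alpha^2/m\le0.09$ between the samples. So for uniform $\sigma$, every selection rule has $Ed\ge m/4$. Hence, for every $m$,
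$$\mathrm{Reg}_{n,K}(M)\ge\min(1,m/n)/C. \tag{16}$$
If $m>k$, then $m/n\ge m^{1/4}n^{-3/4}$. Thus (15) and (16) prove the lower bound in all cases. □

## 5 Conclusions

We have compared evaluation measures by the misclassification cost of the classifiers they choose. When one candidate ranks optimally and the regret is averaged over costs, the H-measure is minimax optimal among all monotone measures, up to a constant factor. To guarantee regret $\epsilon$ between two candidates, AUC needs order $\epsilon^{-4}$ testing examples, accuracy needs $\epsilon^{-3/2}$, and the H-measure needs $\epsilon^{-4/3}$.

These are worst-case statements, and they do not contradict the good behaviour of AUC on smooth problems. The lower bound concerns monotone measures computed from one ranked list at a time. It does not cover non-monotone measures, or rules that inspect several rankings jointly. Problems with more than two classes are also left open.

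## References

[Balabdaoui *et al.*, 2019] F. Balabdaoui, C. Durot, and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli*, 25:3276–3310, 2019.

[Berrar, 2014] D. Berrar. An empirical evaluation of ranking measures with respect to robustness to noise. *Journal of Artificial Intelligence Research*, 49:241–267, 2014.

[Cortes and Mohri, 2003] C. Cortes and M. Mohri. AUC optimization vs. error rate minimization. In *Advances in Neural Information Processing Systems 16*, 2003.

[Hand, 2009] D. J. Hand. Measuring classifier performance: a coherent alternative to the area under the ROC curve. *Machine Learning*, 77:103–123, 2009.

[Hand and Anagnostopoulos, 2014] D. J. Hand and C. Anagnostopoulos. A better Beta for the H measure of classification performance. *Pattern Recognition Letters*, 40:41–46, 2014.

[Hernández-Orallo *et al.*, 2011] J. Hernández-Orallo, P. Flach, and C. Ferri. Threshold choice methods: the missing link. arXiv:1112.2640, 2011.

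[Huang *et al.*, 2008] J. Huang, C. X. Ling, H. Zhang, and S. Matwin. Proper model selection with significance test. In *Proceedings of ECML PKDD*, 2008.

[Kim and Pollard, 1990] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

[Ling *et al.*, 2003] C. X. Ling, J. Huang, and H. Zhang. AUC: a statistically consistent and more discriminating measure than accuracy. In *Proceedings of IJCAI*, 2003.

[Narasimhan and Agarwal, 2013] H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In *Advances in Neural Information Processing Systems 26*, 2013.

[Robertson *et al.*, 1988] T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[Rosset, 2004] S. Rosset. Model selection via the AUC. In *Proceedings of ICML*, 2004.

[Sakhanenko, 1985] A. I. Sakhanenko. Convergence rate in the invariance principle for non-identically distributed variables with exponential moments. In *Advances in Probability Theory: Limit Theorems for Sums of Random Variables*, 1985.

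[Sherman, 1993] R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61:123–137, 1993.

[Talagrand, 1995] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Witsenhausen, 1975] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113, 1975.

[Zhang, 2002] C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 30:528–555, 2002.
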